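\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AoI}{\overline{\texttt{AoI}}}
\newcommand{\VoI}{\overline{\texttt{VoI}}}
\newcommand{\bb}{\bar{\beta}}
\newcommand{\Yh}{\hat{Y}}
\newcommand{\Wh}{\hat{W}}
\newcommand{\yb}{\bar{y}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Threshold Optimality for Age and Value of Information with Multi-Class Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A blocking server turns Poisson samples of several classes into updates, and decides after each delivery how long to refuse new samples. Classes and processing times are i.i.d.\ across samples, processing times have a finite second moment, and the value of an update decays exponentially at a rate set by its class. Arafa and Yates found that a class-dependent threshold rule minimizes a weighted difference of the average age of information (AoI) and value of information (VoI), and that the minimum is the unique zero of a scalar function. We give a short proof of their theorem, in which one constant has to be corrected. Charging the controlled wait to the end of its epoch splits the cost into a policy-free term and the integral of a monotone function, and that integral is smallest when stopped at the change of sign. The proof uses no multipliers, derivatives, densities, or reduction to stationary policies, and it covers all causal policies with finite mean waits. It assumes that age has positive weight or that every decay rate is positive. The remaining case, in which the zero can fail to exist, is settled separately.
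\end{abstract}

\section{Introduction}

Consider a processor that analyzes camera frames one at a time and reports to a monitor. A crowded frame may take longer to analyze than an empty one, and its report may be worth more. Each report replaces the one before it, so starting on a new frame makes the monitor fresher but may cut short the life of a valuable report.

Arafa and Yates \cite{AY} model this tradeoff by an M/G/1/1 blocking queue with several classes of samples, judged by age of information (AoI) \cite{KYG} and value of information (VoI) \cite{Kosta}. Their main theorem says that the server should refuse samples until the age at the monitor reaches a threshold that depends on the class of the latest update. Their derivation restricts attention to stationary deterministic policies, evaluates the mean age and value of an epoch, invokes Dinkelbach's theorem \cite{Dinkelbach}, and sets the functional derivative of a Lagrangian to zero.

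None of these steps is needed to prove optimality. It is enough to ask
\begin{center}
{\it what does one more instant of waiting add to the cost of an epoch?}
\end{center}
It adds one instant at the \emph{end} of the epoch, at an expected price that depends only on the present age and class, and that rises with the age. An average is minimized by including exactly those optional instants that are priced below it. Section~\ref{sec:proof} turns this into a proof consisting of one identity, one sign comparison, and the intermediate value theorem.

Our statement differs from the one in \cite{AY} in three ways. First, we prove optimality among all causal policies with finite mean waits, which may be randomized or history dependent. Second, we correct the value decay factor of \cite[(19a)]{AY}. With the printed factor the theorem is false in general, as Section~\ref{sec:examples} shows. Third, we assume that age has positive weight or that all values decay. Otherwise the inverse function used in \cite{AY} does not exist and the conclusion can fail, and we give the solution for that case too.

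\subsection{Related Work}

Threshold waiting for a single class was established in \cite{UoW}, and extended to arbitrary nondecreasing age penalties by Sun and Cyr \cite{SC18,SC19}. The closest argument we know, and the simplest, is their discrete-time proof \cite[Sec.~V]{SC18}. It works with regenerative policies, imports a Dinkelbach-type equivalence, shows that a stationary randomized policy is optimal, and then reads off the best wait from the signs of the cost increments. Our sign comparison is the continuous-time form of that last step. In a related query problem, Liyanaarachchi, Ulukus and Akar \cite[App.~F]{LUA} also write the cost of waiting as the integral of a marginal cost. They do so for stationary policies with bounded waits and a delay density, after applying Dinkelbach's method.

The principle of stopping when the marginal cost reaches the optimal average is older still, and is standard in replacement theory \cite{Berg,AB}. Subtracting $\theta$ times the denominator of a ratio is the device of \cite{Dinkelbach}. We claim none of these ideas. The simplification here comes from applying the marginal cost identity to an arbitrary epoch of an arbitrary policy. It then yields the lower bound, the policy that attains it, and a formula from which the zero is evident, so the preliminary reductions disappear. No result of the works above is used in the proof.

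\subsection{Notation}

We write $[x]^+=\max(x,0)$, $\bb=1-\beta$, and $\Phi_R(s)=\E[e^{sR}]$ for a random variable $R$. The infimum of the empty set is $+\infty$. Other symbols follow \cite{AY} where possible.

\section{System Model}

Samples arrive in a Poisson stream of rate $\lambda$. There are $M$ classes, and class $i$ has probability $p_i>0$ and processing time $\Yh_i\ge0$. The admitted samples $k=0,1,\ldots$ have i.i.d.\ pairs $(i_k,Y_k)$ of class and processing time, independent of the arrivals, and a class is learned only on delivery. We write $Y$ for a generic processing time, whose law is the mixture of the laws of the $\Yh_i$, and assume $\E[Y^2]<\infty$.

While the latest update has class $i$ and age $t$, the AoI is $t$ and the VoI is $\nu_ie^{-\alpha_it}$, where $\nu_i\ge0$ and $\alpha_i\ge0$.

After delivering update $k-1$, the server blocks arrivals for a controlled time $W'_k\ge0$. It then waits an exponential $(\lambda)$ time $X_k$ for the next arrival and processes it without interruption. Thus \emph{epoch} $k$, between deliveries $k-1$ and $k$, has length
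\begin{equation}
T_k=W'_k+Z_k,\qquad Z_k\triangleq X_k+Y_k .
\end{equation}
Let $Z=X+Y$ be a generic copy of $Z_k$. The generate-at-will model $\lambda=\infty$, in which $X=0$, is allowed provided $\E[Z]>0$.

A \emph{causal policy} chooses $W'_k$ from past observations, possibly at random. We require $\E[W'_k]<\infty$ so that the averages below are defined. Since arrivals are memoryless and samples are i.i.d.,
\begin{equation}\label{eq:indep}
Z_k\ \text{is independent of}\ (i_{k-1},Y_{k-1},W'_k).
\end{equation}
This is the only consequence of causality that we use.

\section{Problem Formulation and Objective}

During epoch $k$ the age runs from $Y_{k-1}$ to $Y_{k-1}+T_k$. Let $A_k$ and $V_k$ be the integrals of the AoI and the VoI over that epoch, and set
\begin{subequations}
\begin{align}
\AoI&=\limsup_{N\to\infty}\frac{\sum_{k=1}^N\E[A_k]}{\sum_{k=1}^N\E[T_k]},\\
\VoI&=\limsup_{N\to\infty}\frac{\sum_{k=1}^N\E[V_k]}{\sum_{k=1}^N\E[T_k]}.
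\end{align}
\end{subequations}
For a weight $\beta\in[0,1]$, the problem \cite[(9)]{AY} is
\begin{equation}\label{eq:problem}
\min_{\{W'_k\ge0\}}\quad \bb\,\AoI-\beta\,\VoI ,
\end{equation}
where the age term is absent if $\beta=1$.

We keep age and value together in a single cost rate $g_i(t)\triangleq\bb t-\beta\nu_ie^{-\alpha_it}$. The cost of epoch $k$ is then
\begin{equation}\label{eq:cost}
C_k\triangleq\bb A_k-\beta V_k=\int_{Y_{k-1}}^{Y_{k-1}+T_k}g_{i_{k-1}}(t)\,dt .
\end{equation}
Let $\theta_0$ be the ratio $\E[C_k]/\E[T_k]$ under the zero-wait policy $W'_k\equiv0$. It is finite because $\E[Y^2]<\infty$.

\section{Main Result}

Section~\ref{sec:summary} describes the policy and states the theorem, and Section~\ref{sec:discussion} interprets it. Examples follow in Section~\ref{sec:examples}, and the proof is in Section~\ref{sec:derivation}.

\subsection{Solution Summary}\label{sec:summary}

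For real $\theta$ and each class $i$, define
\begin{subequations}
\begin{align}
\tau(\theta)&\triangleq\theta-\bb\,\E[Z],\\
\phi_i&\triangleq\nu_i\Phi_X(-\alpha_i)\Phi_Y(-\alpha_i),\label{eq:phi}\\
h_i(t)&\triangleq\bb t-\beta\phi_ie^{-\alpha_it},\\
\yb_i(\theta)&\triangleq\inf\{t\ge0: h_i(t)\ge\tau(\theta)\}.\label{eq:ybar}
\end{align}
\end{subequations}
Each $h_i$ is nondecreasing. When it is strictly increasing, a finite $\yb_i(\theta)$ equals $h_i^{-1}(\tau(\theta))$ if $\tau(\theta)\ge-\beta\phi_i$ and $0$ otherwise, as in \cite[(19c)]{AY}.

Let $\Theta$ be the set of $\theta$ for which all the $\yb_i(\theta)$ are finite. It is an interval unbounded below, and $\Theta=\mathbb{R}$ if $\beta<1$. For $\theta\in\Theta$, the \emph{$\theta$-threshold policy} follows a class $i$ update that took time $\Yh_i$ with the controlled wait
\begin{equation}\label{eq:policy}
\Wh_i=[\yb_i(\theta)-\Yh_i]^+ .
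\end{equation}
Its epochs are identically distributed. With expectations taken under this policy, let
\begin{equation}\label{eq:pdef}
p(\theta)\triangleq\bb\,\E[A_k]-\beta\,\E[V_k]-\theta\,\E[T_k],
\end{equation}
as in \cite[(19h)]{AY}.

\begin{theorem}\label{thm:main}
Suppose that $\beta<1$, or that $\alpha_i>0$ for all $i$. Then $p$ has exactly one zero $\theta^*$ in $\Theta$. The $\theta^*$-threshold policy solves problem \eqref{eq:problem} among all causal policies, and the minimum equals $\theta^*$. If every $h_i$ is strictly increasing, it is the only optimal policy of the stationary form $W'_k=w_{i_{k-1}}(Y_{k-1})$, up to null sets.
\end{theorem}

\subsection{Discussion}\label{sec:discussion}

The proof shows that, for $\theta\in\Theta$,
\begin{align}
p(\theta)&=(\theta_0-\theta)\E[Z]\nonumber\\
&\quad-\sum_ip_i\,\E\bigg[\int_{\Yh_i}^{\infty}[\tau(\theta)-h_i(t)]^+\,dt\bigg].\label{eq:water}
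\end{align}
So $p(\theta)=0$ is a water-filling equation. The first term is the amount by which an epoch without waiting exceeds a budget of $\theta$ per unit time. The sum is what can be recovered by waiting through every instant that costs less than $\theta$. Since $g_i\ge-\beta\nu_i$, the zero lies in $[-\beta\max_i\nu_i,\theta_0]$, and it can be found there by bisection.

In \cite[(19a)]{AY}, the factor $\Phi_Y$ of \eqref{eq:phi} appears as $\Phi_{\Yh_i}$. The processing time in question belongs to the \emph{next} sample, whose class is independent of $i$, so the mixture is the correct law. It is also what \cite[(35)]{AY} gives. The two versions agree when all classes have the same processing time distribution.

The exponential form of the value plays little part. For $\beta<1$, the proof applies unchanged to any nonincreasing value functions $\nu_i:[0,\infty)\to[0,\infty)$, with $h_i(t)=\bb t-\beta\,\E[\nu_i(t+Z)]$.

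\section{Examples: Hyperexponential Service}\label{sec:examples}

Let $\Yh_i$ be exponential $(\mu_i)$. Then
\begin{equation}
\phi_i=\nu_i\Phi_X(-\alpha_i)\sum_j\frac{p_j\mu_j}{\mu_j+\alpha_i},
\end{equation}
and the $i$th expectation in \eqref{eq:water} is the elementary integral
\begin{equation}
\int_0^{\yb_i(\theta)}(1-e^{-\mu_it})\big(\tau(\theta)-h_i(t)\big)\,dt .
\end{equation}
For instance, take $M=1$, $\mu_1=1$, $\lambda=\infty$ and $\beta=0$, so that $\theta_0=2$. With $y=\theta-1\ge0$ we get $p(\theta)=e^{-y}-y^2/2$, and the minimum average age is $\theta^*\approx1.901$.

A second example shows that the correction in \eqref{eq:phi} is necessary. Take $M=2$, $0<\beta<1$, $\alpha_1,\alpha_2>0$, $\nu_1>0=\nu_2$ and $\mu_1>\mu_2$. Then $\Phi_{\Yh_1}(-\alpha_1)>\Phi_Y(-\alpha_1)$, so the factor printed in \cite{AY} exceeds $\phi_1$. By \eqref{eq:closed} below, the formulas of \cite{AY} therefore strictly understate $\E[V_k]$ for every choice of thresholds, while giving $\E[A_k]$ and $\E[T_k]$ exactly. At a zero $\tilde\theta$ of the printed version of $p$, the printed policy thus has true cost strictly below $\tilde\theta$. Hence $\tilde\theta$ is not the minimum in \eqref{eq:problem}.

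\section{Derivation of Theorem~\ref{thm:main}}\label{sec:derivation}

\subsection{The Proof}\label{sec:proof}

Fix any causal policy, any epoch $k$ and any $\theta\in\Theta$. Write $(I,\Yh,W',Z)$ for $(i_{k-1},Y_{k-1},W'_k,Z_k)$.

\emph{The identity.} Although the wait comes first in time, we cut the integral \eqref{eq:cost} into a first piece of length $Z$ and a last piece of length $W'$:
\begin{align*}
C_k-\theta T_k&=\int_{\Yh}^{\Yh+Z}\big(g_I(t)-\theta\big)\,dt\\
&\quad+\int_{\Yh}^{\Yh+W'}\big(g_I(t+Z)-\theta\big)\,dt .
\end{align*}
The first piece is a zero-wait epoch, so its mean is $(\theta_0-\theta)\E[Z]$. In the second, \eqref{eq:indep} lets us average over $Z$ inside the integral, and $\E[g_i(t+Z)]-\theta=h_i(t)-\tau(\theta)$ by the definitions. Tonelli's theorem applies because $g_I$ is bounded below and $\E[W']<\infty$. Hence, with $+\infty$ allowed on both sides,
\begin{align}
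\E[C_k-\theta T_k]&=(\theta_0-\theta)\E[Z]\nonumber\\
&\quad+\E\bigg[\int_{\Yh}^{\Yh+W'}\big(h_I(t)-\tau(\theta)\big)\,dt\bigg].\label{eq:identity}
\end{align}

\emph{The sign.} The integrand in \eqref{eq:identity} is negative before $\yb_I(\theta)$ and nonnegative after it. So, on every sample path, the integral is smallest when $W'=[\yb_I(\theta)-\Yh]^+$, and it then equals $-\int_{\Yh}^\infty[\tau(\theta)-h_I(t)]^+dt$. This proves \eqref{eq:water}, and shows that in every epoch of every causal policy
\begin{equation}\label{eq:bound}
\E[C_k-\theta T_k]\ge p(\theta).
\end{equation}

\emph{The zero.} For $\theta\le\theta'$ in $\Theta$, the integrands in \eqref{eq:water} are nondecreasing and $1$-Lipschitz in $\theta$, and vanish for $t>\max_i\yb_i(\theta')$. So $p$ is continuous and strictly decreasing on $\Theta$, and $p(\theta)\to\infty$ as $\theta\to-\infty$. Also $\theta_0\in\Theta$. This is clear if $\beta<1$. If $\beta=1$, then either all $\nu_i=0$ and $h_i\equiv0=\theta_0$, or $\theta_0<0=\lim_{t\to\infty}h_i(t)$ for every $i$. Since \eqref{eq:water} gives $p(\theta_0)\le0$, there is exactly one zero $\theta^*$.

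\emph{The conclusion.} At $\theta=\theta^*$, \eqref{eq:bound} reads
\begin{equation}\label{eq:final}
\bb\,\E[A_k]\ge\theta^*\E[T_k]+\beta\,\E[V_k].
\end{equation}
Sum over $k\le N$, divide by $\sum_{k\le N}\E[T_k]$, and take the $\limsup$ of both sides to get $\bb\,\AoI\ge\theta^*+\beta\,\VoI$. As $\VoI\le\max_i\nu_i$ is finite, every causal policy costs at least $\theta^*$.

A stationary policy has identically distributed epochs, so it costs exactly $\theta^*$ if and only if equality holds in \eqref{eq:final}. The $\theta^*$-threshold policy gives equality because $p(\theta^*)=0$. If every $h_i$ is strictly increasing, the pathwise minimizer in the sign step is unique, so equality forces \eqref{eq:policy} almost surely. This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\subsection{Closed Forms}

The proof does not need the three expectations in \eqref{eq:pdef} separately. We record them to confirm that $p$ is the function of \cite[(19e)--(19h)]{AY}, once $\phi_i$ is corrected. For any finite thresholds $\yb_i$ and waits $\Wh_i=[\yb_i-\Yh_i]^+$,
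\begin{subequations}\label{eq:closed}
\begin{align}
\E[T_k]&=\E[Z]+\sum_ip_i\E[\Wh_i],\\
\E[A_k]&=\E[Y]\E[Z]+\tfrac12\E[Z^2]\nonumber\\
&\quad+\sum_ip_i\,\E\big[(\yb_i+\E[Z])\Wh_i-\tfrac12\Wh_i^2\big],\\
\E[V_k]&=\sum_i\frac{p_i}{\alpha_i}\big(\nu_i\Phi_{\Yh_i}(-\alpha_i)-\phi_i\Phi_{\Yh_i+\Wh_i}(-\alpha_i)\big).
\end{align}
\end{subequations}
The second formula follows from $A_k=Y_{k-1}T_k+T_k^2/2$, \eqref{eq:indep}, and $\Yh_i\Wh_i=(\yb_i-\Wh_i)\Wh_i$. The third follows by integrating $\nu_ie^{-\alpha_it}$ from $\Yh_i$ to $\Yh_i+\Wh_i+Z$ and using \eqref{eq:indep}. If $\alpha_i=0$, its $i$th term is to be read as $p_i\nu_i(\E[\Wh_i]+\E[Z])$.

\subsection{The Excluded Case}

Let $\beta=1$ and suppose that some $\alpha_i=0$. The decay rate of a class with $\nu_i=0$ is immaterial, so we may assume that $\nu_j\triangleq\max\{\nu_i:\alpha_i=0\}$ is positive, where $\alpha_j=0$. Then $h_j\equiv-\nu_j$ and $\Theta=(-\infty,-\nu_j]$. The hypothesis of Theorem~\ref{thm:main} was used only to find a point of $\Theta$ at which $p\le0$. So if $p(-\nu_j)\le0$, all its conclusions still hold.

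If $p(-\nu_j)>0$, then $p$ has no zero. This happens, for example, when $M=2$, $\alpha_1=\alpha_2=0$ and $[\nu_1,\nu_2]=[1,0]$, where $p(-1)=p_2\E[Z]$. Now \eqref{eq:bound} at $\theta=-\nu_j$ shows that every causal policy costs at least $-\nu_j$, and that every stationary policy costs strictly more. The nonstationary policy that takes $W'_k=k$ after a class $j$ update, and $W'_k=0$ otherwise, attains $-\nu_j$. Indeed, by \eqref{eq:identity} it has $\E[C_k+\nu_jT_k]=(\theta_0+\nu_j)\E[Z]$ for all $k$, while $\E[T_k]\to\infty$.

\end{document}
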